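\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}

\begin{document}
\title{What If Drivers Disagree? Parking with Random Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-dimensional parking lot of Krapivsky and Redner, with arrival rate $\lambda\to\infty$, when each driver draws a risk threshold independently from a distribution $F$. If the thresholds are bounded away from $1$, or if $F(x)/x$ is nonincreasing, no threshold finds the best spot with limiting probability above $\frac14$, and the population attains $\frac14$ only when everyone follows the $\frac12$ rule. Uniform thresholds are critical: for $F(x)=x^\beta$ the limiting success probability vanishes when $\beta>1$ but is positive at $\beta=1$. At this critical point, the limiting number of vacancies in the nearest fraction $x$ of the lot is finite, and its logarithm is of order $(1-x)^{-2}$ as $x\to1$. We find the exact asymptotics of the vacancy positions in terms of the Leighton--Shor matching function. Finally, we give a deterministic rule that reacts to the vacancies already passed and succeeds with limiting probability above $\frac14$. This disproves the conjectured optimality of the $\frac12$ rule.
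\end{abstract}

\section{Introduction and Model}

Drivers who head for the same destination do not agree on when to start looking for a parking spot. A cautious driver settles for a distant spot, while a bold one drives on and risks having to turn back. Each of them changes the lot that the next driver finds. We ask how such a mixed population parks, and whether it can do better than a population with a common rule.

In the classical parking problem~\cite{MM}, spots are occupied independently of what the drivers do. Krapivsky and Redner~\cite{KR19,KR20} introduced a model in which the drivers create the occupancy themselves. They found that a common threshold $\tau$ yields the best available spot with probability $\tau(1-\tau)$, which is largest under the $\frac12$ rule. They conjectured that no deterministic strategy does better. They also proposed the study of independent random thresholds, with the uniform distribution as the basic example. This is an equilibrium relative of the hashing problem of Konheim and Weiss~\cite{KW}. We treat both questions.

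The spots are labeled $k=1,2,\ldots$ and the target is at $0$. Cars arrive from the right at rate $\lambda$ and park instantly, and each parked car leaves at rate $1$. Let $N$ be the number of cars and let the span $L$ be the position of the farthest one. Each driver draws an independent threshold $\tau\in(0,1)$ with distribution function $F$. If the active zone $k<\tau L$ contains a vacancy, the driver parks at the near end of the first gap met in this zone. Otherwise the driver backtracks from the target and takes the nearest vacancy. A driver \emph{succeeds} by taking the nearest vacancy without backtracking.

The lot regenerates whenever it empties. It therefore has a unique stationary state, in which $N$ is Poisson with mean $\lambda$, and we always work in this state. Let $p_\lambda(F;\sigma)$ be the success probability of a driver with threshold $\sigma$, and let $p_\lambda(F)=\int p_\lambda(F;\sigma)\,dF(\sigma)$ be the population average.

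\begin{theorem}\label{t:ceiling}
Suppose that $F(b)=1$ for some $b<1$, or that $F(x)/x$ is nonincreasing. For every $\sigma\in(0,1)$, the probability $p_\lambda(F;\sigma)$ converges as $\lambda\to\infty$ to a limit in $(0,\frac14]$. The limit of $p_\lambda(F)$ equals $\frac14$ if and only if all thresholds equal $\frac12$.
\end{theorem}

In particular, a lone driver gains nothing in the limit by changing threshold when the others follow the $\frac12$ rule.

The positivity of the limit is unexpected for uniform thresholds. The number of vacancies in $[0,x\lambda]$ rises at rate about $x\lambda$, and drivers with thresholds below $x$ lower it at rate $F(x)\lambda$. When $F(x)=x$ these rates cancel, which suggests that the number diverges with $\lambda$. The drivers who enter from beyond $x$ prevent this, but only barely.

To describe their effect, scatter plus and minus signs in a rectangle of area $A$ as independent Poisson processes of unit intensity. Among all regions lying under a nondecreasing curve, take the largest excess of minus over plus signs, and let $\mu(A)$ be its mean. The up-right matching theorem of Shor, Leighton--Shor and Rhee--Talagrand~\cite{Shor,LS,RT} states that
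\begin{equation}\label{LS}
\mu(A)\asymp \sqrt A\,(\ln A)^{3/4},\qquad A\ge2,
\end{equation}
where $\asymp$ means that the ratio lies between two positive constants. Section~3 of \cite{BK} proves this Poisson form. Since $2\cdot\frac34>1$, the integral
\begin{equation}\label{Psi}
\Psi(a)=\int_a^\infty\frac{dA}{\mu(A)^2}\asymp\frac1{\sqrt{\ln a}}
\end{equation}
converges. Let $\lambda X_n^\lambda$ be the position of the $n$th vacant spot, counted from the target.

\begin{theorem}\label{t:uniform}
Let the thresholds be uniform on $(0,1)$.

(a) As $\lambda\to\infty$, the sequence $(X_n^\lambda)$ converges in finite-dimensional distributions to a sequence $0<X_1<X_2<\cdots<1$. Almost surely,
\[
\lim_{n\to\infty}\frac{1-X_n}{\Psi(n^2)}=1 .
\]
Hence $\ln\#\{n:X_n\le x\}\asymp(1-x)^{-2}$ as $x\to1$.

(b) There are constants $c,C>0$ such that
\[
\lim_{n_0\to\infty}\ \liminf_{\lambda\to\infty}\
\P\Big(\frac c{\sqrt{\ln n}}\le 1-X^\lambda_n\le\frac C{\sqrt{\ln n}}\ \text{ for all } n_0\le n\le\lambda^{1/20}\Big)=1 .
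\]
\end{theorem}

For a common threshold $\tau$, the limiting mean number of vacancies before $x\ge\tau$ is only $x/(1-x)$. Uniform thresholds replace this pole by an essential singularity. A slightly more cautious population loses the best spots altogether.

\begin{theorem}\label{t:pile}
There is $\kappa>0$ with the following property. Suppose that $F(x)<x$ on $(0,1)$ and that $x-F(x)\ge e^{-\kappa/(1-x)^2}$ for all $x<1$ close enough to $1$. Then $p_\lambda(F)\to0$, and $X_n^\lambda\to0$ in probability for every $n$.
\end{theorem}

The family $F(x)=x^\beta$ thus has a discontinuous transition. The limiting success probability is positive for $\beta\le1$, including the critical point, and zero for $\beta>1$.

Theorem~\ref{t:ceiling} concerns drivers who fix their thresholds before entering. Without this restriction the conjecture of \cite{KR20} is false.

\begin{theorem}\label{t:adaptive}
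Let every driver use the threshold $0.55$ if all spots in $[0.55L,0.9L)$ are occupied, and the threshold $0.5$ otherwise. As $\lambda\to\infty$, the success probability converges to a limit greater than $0.2507$.
\end{theorem}

Two lines of earlier work are close to our method. When all drivers go straight to the target, the limiting lot is a priority queue. Formentin and Swart~\cite{FS} expressed its counts as maxima of random walks and related them to the concave majorant of Brownian motion, which was studied by Groeneboom~\cite{Gr}. Monotone paths and the exponent $\frac34$ appear in bin packing, storage allocation and hashing with deletions~\cite{Shor,CL,BKK,BK}. In our problem, backtracking combines the two structures: a count is a minimum over monotone paths of a maximum over time.

In Sect.~\ref{s:limit} we construct the limiting lot and derive this formula. In Sect.~\ref{s:number} we obtain the bound $\frac14$. Sections~\ref{s:excess} and~\ref{s:spatial} locate the vacancies. In Sect.~\ref{s:finite} we return to finite $\lambda$ and complete the proofs of Theorems~\ref{t:ceiling}--\ref{t:pile}. Section~\ref{s:adaptive} proves Theorem~\ref{t:adaptive}, and Sect.~\ref{s:disc} describes what remains open.

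\section{Vacancies in the Limiting Lot}\label{s:limit}

Let $\Pi^+$ and $\Pi^-$ be independent Poisson processes of unit intensity on $(0,1]\times(0,\infty)$. The second coordinate $s$ is time, measured \emph{backward} from the present. A point $(y,s)\in\Pi^+$ is a departure, which creates a vacancy at $y$. A point $(y,s)\in\Pi^-$ is a driver with threshold $\tau=F^{-1}(y)$, so that $\tau\le z$ exactly when $y\le F(z)$. The driver removes the largest vacancy in $[0,\tau]$. If there is none, the driver removes the smallest vacancy, if one exists.

Start without vacancies at time $T$ in the past. Let $\V_T$ be the present set of vacancies, and put $H_T(x)=|\V_T\cap[0,x]|$. Each driver takes the first vacancy in an order of preference that does not depend on the state, so the dynamics preserves inclusion of sets. Hence $\V_T$ increases to a set $\V$ as $T\to\infty$. We call $\V$ the \emph{limiting lot} and write $H(x)=|\V\cap[0,x]|\le\infty$.

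A \emph{path} is a nondecreasing function $\gamma:[0,\infty)\to[0,1]$. Its \emph{excess} is
\[
S^F_\gamma(s)=\#\{(y,r)\in\Pi^+: r\le s,\ y\le\gamma(r)\}-\#\{(y,r)\in\Pi^-: r\le s,\ y\le F(\gamma(r))\}.
\]
For uniform thresholds we drop the superscript $F$.

\begin{lemma}\label{l:path}
For every $F$,
\begin{equation}\label{minimax}
H_T(x)=\min_{\gamma(0)\ge x}\ \max_{0\le s\le T}S^F_\gamma(s).
\end{equation}
\end{lemma}

\begin{proof}
Put $w(z)=\one\{y\le z\}$ for a departure at $y$, and $w(z)=-\one\{\tau\le z\}$ for a driver with threshold $\tau$. The event changes the counting function $h$ into
\begin{equation}\label{step}
h'(x)=\min_{z\ge x}\max\{0,\,w(z)+h(z)\}.
\end{equation}
This is clear for a departure. For a driver and $x\ge\tau$, the count $h(x)$ falls by one unless it is zero. For $x<\tau$ it falls exactly when $h(x)=h(\tau)\ge1$. Both cases agree with \eqref{step}.

Number the events backward from the present and iterate \eqref{step}. The result is the minimum over $x\le z_1\le z_2\le\cdots$ of the largest partial sum of $w_1(z_1)+w_2(z_2)+\cdots$, including the empty sum. This is \eqref{minimax}.
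\end{proof}

If $F(b)=1$ for some $b<1$, a constant path at any level in $[b,1)$ has an excess with negative drift. In this case $H(x)$ is finite for all $x<1$.

\section{Number of Vacancies Ahead of a Driver}\label{s:number}

In the limiting lot, a driver with threshold $\sigma$ succeeds when $H(\sigma)=1$. If everyone uses $\sigma$, this count is a reflected random walk with rates $\sigma$ and $1$, so $\P(H(\sigma)\ge j)=\sigma^j$, as found in \cite{KR20}. For a mixed population the multiplicative tail is replaced by an inequality.

\begin{proposition}\label{p:super}
For every $F$, every $\sigma\in(0,1)$ and all integers $j,j'\ge0$,
\[
\P(H(\sigma)\ge j+j')\ \ge\ \P(H(\sigma)\ge j)\,\P(H(\sigma)\ge j').
\]
With $q=\P(H(\sigma)\ge1)$, it follows that $\P(H(\sigma)=1)\le q-q^2\le\frac14$.
\end{proposition}

\begin{proof}
First suppose that the thresholds lie in $\{0,x_1,\ldots,x_m\}$, where $0<x_1<\cdots<x_m<1$ and $\sigma$ is one of the $x_i$. The counts $H(x_i)$ are then finite. For integer vectors with $0\le h_1\le\cdots\le h_m$, put
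\[
Q(h)=\P\big(H(x_i)\ge h_i\text{ for all }i\big).
\]
We prove the stronger statement
\begin{equation}\label{superQ}
Q(h+h')\ge Q(h)Q(h').
\end{equation}

Give an event the index $l$ if $x_l$ is the first level at or above its position or threshold. Departures beyond $x_m$ have no effect. By \eqref{step}, the counts after the event dominate $h$ exactly when the counts before it dominate the vector
\[
\tilde h_i=\begin{cases}
\max\big\{0,\ \max_{j\le i}(h_j-\one\{j\ge l\})\big\}&\text{for a departure},\\
h_i+\one\{i\ge l,\ h_i\ge1\}&\text{for a driver}.
\end{cases}
\]
The counts before the latest event are independent of its type and index, and have the same law as the present counts. Thus $Q(h)=\E Q(\tilde h)$. So $Q$ is a bounded martingale along the Markov chain that applies $h\mapsto\tilde h$ at each event.

We prove \eqref{superQ} for vectors that vanish in the coordinates $i<r$, by downward induction on $r$. The case $r=m+1$ is trivial. For the inductive step, write $h_i=a\one\{i\ge r\}+d_i$, where $a=h_r$ and $d$ vanishes for $i\le r$. As long as $a\ge1$, events with $l\le r$ change $a$ by $\pm1$ and leave $d$ fixed. Events with $l>r$ leave $a$ fixed and act on $d$ by
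\[
d_i\mapsto\max_{j\le i}(d_j-\one\{j\ge l\})\qquad\text{or}\qquad d_i\mapsto d_i+\one\{i\ge l\}.
\]
Let $\Phi_t$ be the composition of these maps over a time $t$. Each map preserves order and satisfies
\begin{equation}\label{subadd}
\Phi(d+d')\le\Phi(d)+d'
\end{equation}
for nondecreasing $d,d'$. Hence $\Phi_t$ has both properties.

Let $\zeta$ be the time at which the random walk $a$ reaches zero. It is independent of the maps $\Phi_t$. If $\zeta=\infty$, then $a\to\infty$ and the martingale tends to zero. Optional stopping gives
\[
Q(h)=\E\big[Q(\Phi_\zeta d);\ \zeta<\infty\big].
\]
For $h+h'$, the hitting time is a sum $\zeta+\zeta'$ of independent hitting times from $h_r$ and $h'_r$. The map over this time has the law of $\Phi'_{\zeta'}\circ\Phi_\zeta$, where $\Phi'$ is an independent copy of $\Phi$. Two applications of \eqref{subadd} give
\[
\Phi'_{\zeta'}\Phi_\zeta(d+d')\le\Phi'_{\zeta'}(d'+\Phi_\zeta d)\le\Phi'_{\zeta'}d'+\Phi_\zeta d .
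\]
The two vectors on the right are independent and vanish for $i\le r$. Since $Q$ is nonincreasing, the inductive hypothesis yields \eqref{superQ}.

For general $F$, round each threshold down to the grid $\{0,\frac1m,\ldots,\frac{m-1}m\}\cup\{\sigma\}$. By \eqref{minimax}, rounding cannot increase $H(\sigma)$. For fixed $T$ and large $m$ it leaves $\V_T$ unchanged, because no departure lies between a threshold and its rounded value. The rounded counts therefore converge almost surely to $H(\sigma)$, and the inequality passes to the limit.
\end{proof}

\section{The Excess Along a Path}\label{s:excess}

We now take uniform thresholds. By Lemma~\ref{l:path}, bounding $H(x)$ amounts to finding a path from $x$ whose excess stays bounded above. A constant path fails, since its excess is a symmetric random walk. A path that advances by $\delta$ during a time $\ell$ can lower its excess by about $\mu(\delta\ell)$, but its total advance is at most $1-x$. This section makes the exchange precise. The letters $c,C$ denote positive constants that may change from line to line.

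Let $\omega=\Pi^+-\Pi^-$, viewed as a signed measure. For a rectangle $\mathcal R=(y,y']\times I$, define
\[
D^\pm(\mathcal R)=\max_\gamma\ \pm\omega\{(x,s)\in\mathcal R:x\le\gamma(s)\},\qquad
D^0(\mathcal R)=\max_{\mathcal R'\subset\mathcal R}|\omega(\mathcal R')| ,
\]
where $\gamma:I\to[y,y']$ is nondecreasing and $\mathcal R'$ is a rectangle. Then $\E D^\pm=\mu(|\mathcal R|)$. Doob's $L^2$ inequality, applied in each coordinate, gives $\E D^0\le C|\mathcal R|^{1/2}$.

If $D$ is any of these three variables, $|\mathcal R|\le A$ and $1\le\xi\le\sqrt A$, then
\begin{equation}\label{conc}
\operatorname{Var}D\le CA,\qquad \P\big(|D-\E D|>C\xi\sqrt A\big)\le Ce^{-\xi^2}.
\end{equation}
Indeed, adding a point changes $D$ by at most one. Conditionally on the number of points, the bounded differences inequality~\cite{McD} applies. The conditional mean is a $1$-Lipschitz function of this number, which is Poisson with mean at most $2A$.

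We first show that $\mu$ varies regularly. Put $f(A)=\sup_{A'\le A}\mu(A')/\sqrt{A'}$. This function is continuous and nondecreasing, and $f(A)\asymp(\ln A)^{3/4}$ by \eqref{LS}.

\begin{lemma}\label{l:regular}
As $A\to\infty$, we have $\mu(A')=(1-o(1))\sqrt{A'}f(A)$ uniformly for $A(\ln A)^{-5}\le A'\le A$.
\end{lemma}

\begin{proof}
Let $k=\ln A$ and $m=\lceil\sqrt k\,\rceil$. A path in $(0,1]\times(0,2A]$ has $\gamma(A)\in[\frac jm,\frac{j+1}m]$ for some $0\le j<m$. Thus $D^-$ of this rectangle is at most the maximum over $j$ of
\[
D^-\big((0,\tfrac{j+1}m]\times(0,A]\big)-\omega\big((0,\tfrac jm]\times(A,2A]\big)+D^-\big((\tfrac jm,1]\times(A,2A]\big).
\]
Each of these $m$ variables has mean at most $f(A)\sqrt{2A(1+1/m)}$ and variance at most $CA$. Taking their maximum adds at most $C\sqrt{mA}$ to the mean. The same argument applies with $A$ replaced by any number in $[A/2,A]$, so
\begin{equation}\label{doubling}
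f(2A)\le f(A)+Ck^{1/4}.
\end{equation}

Next, divide a rectangle into $j\times j$ cells of area $A_0$ and join the optimal paths of the diagonal cells. The other cells contribute zero on average, so $\mu(j^2A_0)\ge j\mu(A_0)$. Also, $\mu$ is nondecreasing. Taking $j=\lfloor\sqrt{A'/A_0}\rfloor$ for $A_0\le A'/k^2$ gives
\[
\mu(A')/\sqrt{A'}\ \ge\ (1-1/k)f(A'/k^2).
\]
By $O(\ln k)$ applications of \eqref{doubling}, $f(A'/k^2)\ge f(A)-Ck^{1/4}\ln k=(1-o(1))f(A)$. The opposite bound holds by the definition of $f$.
\end{proof}

Divide time into blocks $I_i=(t_i,t_{i+1}]$ of length $\ell_i=\theta_it_i$, where $t_0=3$, $k_i=\ln t_i$ and $\theta_i=k_i^{-1/10}$. Then $k_i\asymp i^{10/11}$. Put
\[
z_i=k_i^{-2/5},\qquad e_i=k_i^{-1/5}\sqrt{t_i}.
\]
Our paths will lie within distance $z_i$ of $1$ during block $i$, and $e_i$ will bound the error in that block. Since $e_i=o(\sqrt{t_{i+1}}-\sqrt{t_i})$,
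\begin{equation}\label{errors}
\sum_{j\le i}e_j=o(\sqrt{t_i}).
\end{equation}
Let $W(s)=\omega((0,1]\times(0,s])$ be the excess of the constant path at $1$, and let $Y_\gamma=S_\gamma-W$.

\begin{lemma}\label{l:block}
There is a sequence $\eta_i\to0$ such that the following holds almost surely for all large $i$. Let $1-z_i\le y\le y'\le1$ and $g=f(t_i)\sqrt{(y'-y)\ell_i}$. Every path with $\gamma(t_i)=y$ and $\gamma(t_{i+1})=y'$ satisfies
\begin{equation}\label{anypath}
|Y_\gamma(s)-Y_\gamma(t_i)|\le g+3e_i,\qquad s\in I_i ,
\end{equation}
and some such path satisfies
\begin{equation}\label{bestpath}
Y_\gamma(t_{i+1})-Y_\gamma(t_i)\le-(1-\eta_i)g+2e_i .
\end{equation}
\end{lemma}

\begin{proof}
Divide $[1-z_i,1]$ into $\lceil k_i^3\rceil$ equal parts. Apply \eqref{conc}, with $A=z_i\ell_i=t_ik_i^{-1/2}$ and $\xi=\ln k_i$, to the $O(k_i^6)$ rectangles $J\times I_i$ where $J$ has endpoints on this grid. The failure probabilities are summable in $i$, and $\xi\sqrt A=o(e_i)$. Lemma~\ref{l:regular} evaluates the means of $D^\pm$.

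For $J'\subset J$ we have $D^\pm(J'\times I_i)\le D^\pm(J\times I_i)+D^0(J\times I_i)$. We may therefore compare $J=(y,y']$ with the nearest grid intervals inside and outside it, which changes $g$ by $O(\sqrt{t_i}/k_i)=o(e_i)$. By the Borel--Cantelli lemma, for all large $i$ and all such $J$,
\[
(1-\eta_i)g-e_i\le D^\pm(J\times I_i)\le g+e_i,\qquad D^0\big((1-z_i,1]\times I_i\big)\le e_i .
\]
Now
\[
Y_\gamma(s)-Y_\gamma(t_i)=-\omega\big((y,1]\times(t_i,s]\big)+\omega\{(x,r):t_i<r\le s,\ y<x\le\gamma(r)\}.
\]
Adding the rectangle $J\times(s,t_{i+1}]$ to the last region produces the region under a path in $J\times I_i$. This gives \eqref{anypath}. The maximizer of $D^-(J\times I_i)$ gives \eqref{bestpath}.
\end{proof}

The same use of \eqref{conc} shows that, almost surely,
\begin{equation}\label{initial}
D^-\big((0,1]\times(0,t_i]\big)=O(\sqrt{t_i}\,k_i^{3/4}),\qquad
D^0\big((0,1]\times(0,t_i]\big)=O(\sqrt{t_i}\,\ln k_i).
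\end{equation}

It remains to describe $W$. By the Koml\'os--Major--Tusn\'ady theorem~\cite{KMT}, we may assume that $W(s)=B(s)+O(\ln s)$ almost surely, where $B$ is Brownian motion with variance $2$ per unit time. Let $\bar B$ be the least concave majorant of $B$ on $[0,\infty)$, and let $\rho$ be its right derivative. The function $\rho$ is positive and nonincreasing, and it decreases only where $\bar B=B$. The law of the iterated logarithm gives
\begin{equation}\label{lil}
|B(s)|+\bar B(s)=O\big(\sqrt{s\ln\ln s}\big),\qquad s\rho(s-)\le\bar B(s).
\end{equation}
By the Borel--Cantelli lemma, the oscillation of $B$ on $I_i$ is $o(\sqrt{t_i})$.

The last estimate is a weighted form of the known logarithmic growth of $\int\rho^2$; see \cite{Gr}.

\begin{lemma}\label{l:energy}
Almost surely, as $a\to\infty$,
\[
\int_a^\infty\frac{\rho(s)^2}{f(s)^2}\,ds\ \sim\ \int_a^\infty\frac{ds}{sf(s)^2}\ \sim\ \Psi(a).
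\]
\end{lemma}

\begin{proof}
Up to null events, $\rho(1)>r$ exactly when $B(s)-rs$ attains its maximum after time $1$. By scaling, $\rho(1)^2$ has the law of the time at which $B(s)-s$ is maximal. By Sparre Andersen's identity~\cite[Ch.~VI]{Be}, this is also the law of the total time that $B(s)-s$ is positive. Hence
\[
\E\rho(1)^2=\int_0^\infty\P(B(s)>s)\,ds=1 .
\]
Brownian scaling is an ergodic flow. The ergodic theorem for the stationary process $u\mapsto e^u\rho(e^u)^2$ therefore gives $\int_1^t(\rho(s)^2-1/s)\,ds=o(\ln t)$. Integrate by parts against the monotone function $f^{-2}\asymp(\ln s)^{-3/2}$. The first two integrals in the statement then differ by $o((\ln a)^{-1/2})$. The second equivalence follows from Lemma~\ref{l:regular}.
\end{proof}

\section{Spatial Distribution of Vacancies}\label{s:spatial}

By Lemma~\ref{l:block}, lowering the excess at speed $u(s)$ requires a total advance of about $\int u^2/f^2$. We show that the cheapest way to keep the excess bounded is, to leading order, $u=\rho$. The parameter $\Lambda$ in the next statement is needed only for finite lots.

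\begin{proposition}\label{p:upper}
Fix $\varepsilon\in(0,1)$. Almost surely, for all large $a\in\{t_i\}$ and every $\Lambda\in[a,\infty]$, there is a path with
\begin{align}
1-\gamma(0)&\le(1+\varepsilon)^6\,\Psi(a)+C_\varepsilon(\ln\Lambda)^{-1/2},\label{start}\\
S_\gamma(s)&\le\sqrt a\,\ln a-v\min(s,\Lambda)\qquad\text{for all }s\ge0.\label{barrier}
\end{align}
Here $v=20\sqrt{\ln\Lambda/\Lambda}$, with $v=0$ when $\Lambda=\infty$.
\end{proposition}

\begin{proof}
Put
\[
u(s)=\rho(s)+\frac\varepsilon{\sqrt s}+v\one\{s<\Lambda\},\qquad
\delta_i=(1+\varepsilon)^2\frac{u(t_i)^2\ell_i}{f(t_i)^2},\qquad
y_i=1-\sum_{j\ge i}\delta_j .
\]
The function $u/f$ is nonincreasing and $\ell_i/\ell_{i-1}\to1$, so
\[
1-y_i\le(1+o(1))(1+\varepsilon)^2\int_{t_{i-1}}^\infty u^2/f^2 .
\]
We also have $v^2\int_3^\Lambda f^{-2}\le C(\ln\Lambda)^{-1/2}$. Minkowski's inequality and Lemma~\ref{l:energy} give, for large $i$,
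\[
1-y_i\le(1+\varepsilon)^6\Psi(t_i)+C_\varepsilon(\ln\Lambda)^{-1/2}\one\{t_{i-1}<\Lambda\}.
\]
This is $O(k_i^{-1/2})$ uniformly in $\Lambda$, and hence less than $z_i$.

Write $a=t_{i_0}$. Let $\gamma=y_{i_0}$ on $[0,a]$. On each later block, follow a path from $y_i$ to $y_{i+1}$ that satisfies \eqref{bestpath}. Then \eqref{start} holds, and the value of $g$ in block $i$ is $g_i=(1+\varepsilon)u(t_i)\ell_i$.

Let $U(s)=\int_a^su$. For large $a$ and $s\in I_i$ with $i\ge i_0$, Lemma~\ref{l:block} and \eqref{errors} give
\[
Y_\gamma(s)-Y_\gamma(a)\le-(1+\tfrac\varepsilon2)U(t_i)+g_i+o(\sqrt s).
\]
Since $u$ is nonincreasing,
\[
g_i+U(s)-U(t_i)\le3\theta_it_iu(t_i)\le3\theta_i\big[U(t_i)+au(a)\big].
\]
Once $3\theta_i\le\varepsilon/2$, we obtain
\[
S_\gamma(s)\le W(s)-U(s)+Y_\gamma(a)+au(a)+o(\sqrt s).
\]
Here $W(s)\le\bar B(s)+o(\sqrt s)$, while
\[
U(s)=\bar B(s)-\bar B(a)+2\varepsilon(\sqrt s-\sqrt a)+v\big(\min(s,\Lambda)-a\big).
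\]
The term $2\varepsilon\sqrt s$ absorbs the errors $o(\sqrt s)$. By \eqref{initial}, \eqref{lil} and $va\le20\sqrt{a\ln a}$, the terms evaluated at $a$ are $O(\sqrt{a\ln a})$. This proves \eqref{barrier} for $s>a$. For $s\le a$ the path is constant, and \eqref{initial} suffices.
\end{proof}

\begin{proposition}\label{p:lower}
Fix $R>1$. Almost surely, as $a\to\infty$, all paths with $S_\gamma\le\sqrt a$ on $[0,a^R]$ satisfy, uniformly,
\[
1-\gamma(a)\ge\Psi(a)-\Psi(a^R)-o(\Psi(a)).
\]
\end{proposition}

\begin{proof}
Round $a$ up and $a^R$ down to block endpoints, and call them $a$ and $T$. This changes the right side by $o(\Psi(a))$. Put $K=\ln a$. We may assume that $1-\gamma(a)\le\Psi(a)$. Since $\Psi(a)\ll(RK)^{-2/5}$, Lemma~\ref{l:block} then applies to every block in $[a,T]$.

Let $U(a)=0$, and let $U$ be linear on each block, with increment $f(t_i)\sqrt{(\gamma(t_{i+1})-\gamma(t_i))\ell_i}$. Since $f$ is nondecreasing,
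\begin{equation}\label{cost}
1-\gamma(a)\ge\int_a^T U'^2/f^2 .
\end{equation}
Sum \eqref{anypath} over blocks, and use \eqref{errors}, \eqref{initial} and $S_\gamma\le\sqrt a$. At the block endpoints this gives
\begin{equation}\label{dominate}
U(s)\ge B(s)-\eta\sqrt s-C\sqrt a\,K^{3/4},
\end{equation}
where $\eta\to0$ as $a\to\infty$. The inequality extends to all $s\in[a,T]$, because $U$ is nondecreasing and $B$ oscillates by $o(\sqrt s)$ on a block.

Let $\varphi=\rho/f^2$ on $[a,T)$ and $\varphi=0$ from $T$ on. Then $\nu=-d\varphi$ is a positive measure on $(a,T]$ of mass $\varphi(a)$. Use $U'^2\ge\rho^2-2\rho(\rho-U')$ and integrate by parts:
\[
\int_a^T\frac{U'^2}{f^2}\ \ge\ \int_a^T\frac{\rho^2}{f^2}-2\int\big(\bar B-\bar B(a)-U\big)\,d\nu .
\]
By Lemma~\ref{l:energy}, the first term on the right is $\Psi(a)-\Psi(T)+o(\Psi(a))$. By \eqref{dominate}, the last integral is at most
\[
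\int(\bar B-B)\,d\nu+\eta\int\sqrt s\,d\nu+C\sqrt a\,K^{3/4}\varphi(a).
\]
It remains to show that each of these terms is $o(K^{-1/2})$.

The third is $O(K^{-3/4}\sqrt{\ln K})$ by \eqref{lil}. In the second,
\[
\int\sqrt s\,d\nu=\sqrt a\,\varphi(a)+\int_a^T\frac{\varphi(s)}{2\sqrt s}\,ds=O(K^{-1/2})
\]
by \eqref{lil}, the Cauchy--Schwarz inequality and Lemma~\ref{l:energy}. For the first, write $\nu$ as the sum of $f^{-2}(-d\rho)$, $\rho\,d(-f^{-2})$ and an atom at $T$. The part $f^{-2}(-d\rho)$ contributes nothing, since it is carried by $\{\bar B=B\}$. By \eqref{lil}, $(\bar B(s)-B(s))\rho(s-)=O(\ln K)$ on $[a,T]$. The other two parts therefore contribute $O(f(a)^{-2}\ln K)=O(K^{-3/2}\ln K)$. Together with \eqref{cost}, this proves the proposition.
\end{proof}

We can now locate the points $X_1<X_2<\cdots$ of $\V$ for uniform thresholds. Given a large $n$, let $a$ be the largest $t_i$ with $\sqrt a\ln a\le n/2$. Then $\ln a=2\ln n-O(\ln\ln n)$, so $\Psi(a)\sim\Psi(n^2)$. Proposition~\ref{p:upper} with $\Lambda=\infty$ and Lemma~\ref{l:path} give
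\[
H\big(1-(1+\varepsilon)^6\Psi(a)\big)\le n/2 .
\]
In particular, $H(x)<\infty$ for all $x<1$.

In the other direction, \eqref{LS} gives $\Psi(a)-\Psi(a^R)\ge c_R\Psi(a)$. Apply Proposition~\ref{p:lower} with $a=n^2$. For all large $n$, Lemma~\ref{l:path} shows that
\begin{equation}\label{many}
H_{n^{2R}}\Big(1-(1-\varepsilon)\big[\Psi(n^2)-\Psi(n^{2R})\big]\Big)>n .
\end{equation}
Since $\Psi(n^{2R})\le CR^{-1/2}\Psi(n^2)$, letting $\varepsilon\to0$ and $R\to\infty$ gives
\begin{equation}\label{law}
1-X_n\sim\Psi(n^2)\qquad\text{almost surely}.
\end{equation}

Proposition~\ref{p:lower} also handles the cautious populations.

\begin{proposition}\label{p:pile}
There is $\kappa>0$ such that, under the hypotheses of Theorem~\ref{t:pile}, $H(x)=\infty$ almost surely for every $x>0$.
\end{proposition}

\begin{proof}
Suppose that $H(x)=n<\infty$. For each $a$, Lemma~\ref{l:path} provides a path with $\gamma(0)\ge x$ and $S^F_\gamma\le n$ on $[0,a^2]$. Since $F(y)\le y$, we have $S_\gamma\le S_\gamma^F$. For large $a$, Proposition~\ref{p:lower} therefore gives $1-\gamma(a)\ge c_1/\sqrt{\ln a}$, with an absolute constant $c_1$.

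Take $\kappa=c_1^2/4$. The function $y-F(y)$ is positive and lower semicontinuous, so it is bounded away from zero on compact subsets of $(0,1)$. Hence $\gamma-F(\gamma)\ge a^{-1/4}$ on $[0,a]$ for large $a$. It follows that
\[
n\ \ge\ S_\gamma^F(a)\ \ge\ a^{3/4}-\Delta^+-\Delta^- .
\]
Here $\Delta^+$ is the supremum of $|G|-\Pi^+(G)$, and $\Delta^-$ that of $\Pi^-(G)-|G|$, over regions $G$ under a path in $(0,1]\times(0,a]$. We have used that $F\circ\gamma$ is itself a path. Jensen's inequality gives $\E\Delta^\pm\le\mu(a)=o(a^{3/4})$. The probability that $\Delta^++\Delta^-\ge a^{3/4}-n$ thus tends to zero, and so $\P(H(x)=n)=0$.
\end{proof}

\section{The Finite Lot}\label{s:finite}

The real lot has discrete spots and a fluctuating span, and its drivers park at the ends of gaps. We now show that these features do not change our conclusions. ``With high probability'' means with probability tending to one as $\lambda\to\infty$.

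Put $M=\lceil\lambda+3\sqrt{\lambda\ln\lambda}\,\rceil$ and measure time in units of $1/M$. Start the lot in its stationary state at time $\lambda$ in the past, independently of $\Pi^\pm$. A point $(y,s)\in\Pi^+$ empties spot $\lceil My\rceil$ if it is occupied. Spots beyond $M$ have their own departure clocks. A point of $\Pi^-$ is kept as a driver with probability $\lambda/M$ and is discarded otherwise. This realizes the stationary lot. Let $\hat H(x)$ be the present number of vacant spots $k\le Mx$.

\begin{lemma}\label{l:span}
With high probability, $\lambda-3\sqrt{\lambda\ln\lambda}\le N\le L\le M$ throughout this time interval. In particular, at most $7\sqrt{\lambda\ln\lambda}$ of the first $M$ spots are vacant at any of these times.
\end{lemma}

\begin{proof}
In the original time units, the interval has length at most one. The span increases only by one, and only when a car arrives while $N=L$. It decreases at rate $1$ when positive. Balancing the flux between $\{L\le m\}$ and $\{L>m\}$ gives
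\[
\P(L=m+1)\le\lambda\,\P(N=m).
\]
For the Poisson law, $\P(|N-\lambda|\ge3\sqrt{\lambda\ln\lambda}-1)=O(\lambda^{-4})$. Hence the probability of an initial violation and the expected number of later crossings of the two bounds are both $O(\lambda^{-3})$.
\end{proof}

We work on this event from now on.

\begin{lemma}\label{l:below}
Let $T=\lambda^{1/5}$. For every $F$, with high probability the spots $\lceil My\rceil$, $y\in\V_T$, are distinct isolated vacancies of the present lot.
\end{lemma}

\begin{proof}
There are $O(T)$ points with $s\le T$. By first-moment bounds, the following three properties hold with high probability.
\begin{itemize}
\item No driver among these points is discarded.
\item Each departure position is at least $\lambda^{-0.45}$ away from $0$, from $1$, from the other departure positions and from all the thresholds.
\item For each departure position $y$, the spot $\lceil My\rceil$ and its neighbors are occupied at time $T$ in the past. Here we use that the state at that time is independent of the later points.
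\end{itemize}
Each departure then creates a vacancy that stays isolated until it is filled. Since $1-L/M\ll\lambda^{-0.45}$, this vacancy lies in a driver's active zone exactly when $y<\tau$.

Argue by induction over the events. Suppose that a real driver takes the spot corresponding to a point $y$ of the current limiting configuration. This spot is isolated. So either it is the farthest vacancy in the active zone, or that zone is full and it is the nearest vacancy of the lot. In both cases the limiting driver also takes $y$. Thus every remaining point still corresponds to a vacancy.
\end{proof}

For the opposite comparison, note that $L\le M$. If $\tau\le z$ and one of the spots $k\le Mz$ is vacant, a driver with threshold $\tau$ parks in one of these spots. Hence every departure and every real driver satisfies \eqref{step} with ``$\le$'' in place of equality. Let $\Xi(s)$ count the discarded drivers up to backward time $s$, and let $\hat H^{(T)}$ be the counting function at time $T\le\lambda$ in the past. Iterating as in Lemma~\ref{l:path} gives, for every path,
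\begin{equation}\label{above}
\hat H(\gamma(0))\le\max\Big\{\max_{s\le T}\big[S^F_\gamma(s)+\Xi(s)\big],\ \ S^F_\gamma(T)+\Xi(T)+\hat H^{(T)}(\gamma(T))\Big\}.
\end{equation}

Let $v=20\sqrt{\ln\lambda/\lambda}$. The Poisson process $\Xi$ has rate at most $v/5$, so $Z=\sup_s[\Xi(s)-vs/2]$ is tight as $\lambda\to\infty$. Also $\hat H^{(\lambda)}(1)\le v\lambda/2$ by Lemma~\ref{l:span}. Taking $T=\lambda$ in \eqref{above} gives
\begin{equation}\label{tight}
\hat H(\gamma(0))\le\max_{s\le\lambda}\big[S^F_\gamma(s)+vs\big]+Z .
\end{equation}

\begin{lemma}\label{l:converge}
Let $F$ satisfy either hypothesis of Theorem~\ref{t:ceiling}, and let $x<1$. Then $H(x)$ is finite. With high probability, the vacant spots $k\le Mx$ are exactly the spots $\lceil My\rceil$ with $y\in\V\cap[0,x]$, and they are isolated.
\end{lemma}

\begin{proof}
Fix $b\in(x,1)$, with $F(b)=1$ under the first hypothesis. We claim that $H(b)$ is finite and $\hat H(b)$ is tight. Under the first hypothesis, use the constant path $b$ in \eqref{minimax} and \eqref{tight}. Under the second, $F(y)\ge y$ and hence $S_\gamma^F\le S_\gamma$. We then use the paths of Proposition~\ref{p:upper}, with $\Lambda=\infty$ and $\Lambda=\lambda$ respectively.

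Define $H^b(x)\ge H(x)$ by restricting \eqref{minimax} to paths with $\gamma\le b$ and letting $T\to\infty$. Over a fixed time $T$, no driver is discarded, with high probability. The count $\hat H(b)$ rises only at departures with $y\le b$, which have rate $b$. While positive, it falls at every driver with $\tau\le b$, and these have rate $F(b)\ge b$. By tightness, it therefore vanishes at some moment during the last $T$ time units, with probability tending to one as first $\lambda\to\infty$ and then $T\to\infty$. Applying \eqref{above} from that moment gives $\hat H(x)\le H^b(x)$ with high probability.

If $F(b)=1$, replacing a path by $\min(\gamma,b)$ cannot increase its excess. In this case $H^b(x)=H(x)$.

If $F(y)/y$ is nonincreasing, apply the area-preserving map $(y,s)\mapsto(y/b,bs)$ to the points with $y\le b$. A path $\gamma'$ for the new points gives the path $\gamma(s)=b\gamma'(bs)\le b$ for the old ones. This path counts the same departures and, since $F(by)\ge bF(y)$, at least the same drivers. Hence $H^b(x)$ is stochastically dominated by $H(x/b)$. As $b\to1$, the latter decreases to $H(x)$. Since $H^b(x)\ge H(x)$, it follows that $\P(H^b(x)\ne H(x))\to0$.

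In both cases $\hat H(x)\le H(x)$ with high probability. Also $\V_T\cap[0,x]=\V\cap[0,x]$ for large $T$, and $x\notin\V$ almost surely. Lemma~\ref{l:below} thus accounts for all the vacancies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ceiling}]
By Lemmas~\ref{l:span} and~\ref{l:converge}, $p_\lambda(F;\sigma)\to\P(H(\sigma)=1)$. This is at most $\frac14$ by Proposition~\ref{p:super}.

Take $x<1$ with $F(x)>0$, and $m$ with $\P(H(x)\le m)>0$. With positive probability, a state with $H(x)\le m$ is followed by $m$ drivers with thresholds at most $x$, and then by one departure in a prescribed subinterval of $(0,x)$. Since $x$ can be arbitrarily close to $1$, this shows that $\P(H(\sigma)=1)>0$. It also shows that $q(\sigma)=\P(H(\sigma)\ge1)$ is strictly increasing.

If the limiting population average equals $\frac14$, Proposition~\ref{p:super} forces $q(\sigma)=\frac12$ for $F$-almost every $\sigma$. So $F$ is concentrated at a single point $\sigma$. For such a population the limit is $\sigma(1-\sigma)$, which equals $\frac14$ exactly when $\sigma=\frac12$.
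\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniform}]
Since $M/\lambda=1+O(\sqrt{\ln\lambda/\lambda})$, we may scale positions by $M$ instead of $\lambda$. Part (a) follows from Lemma~\ref{l:converge} and \eqref{law}.

For the lower bound in (b), use \eqref{many} with $R=2$ and Lemma~\ref{l:below}, noting that $n^4\le\lambda^{1/5}$. For the upper bound, let $a$ be the largest $t_i$ with $\sqrt a\ln a\le n/2$. Insert the path of Proposition~\ref{p:upper}, with $\Lambda=\lambda$, into \eqref{tight}. This gives $\hat H(1-C/\sqrt{\ln n})\le n/2+Z$. Both estimates hold simultaneously for all $n$ in the stated range beyond an almost surely finite index that does not depend on $\lambda$. As $Z$ is tight, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pile}]
By Proposition~\ref{p:pile} and Lemma~\ref{l:below}, the number of isolated vacancies before $x\lambda$ tends to infinity in probability for every $x>0$. A driver whose active zone contains two isolated vacancies cannot succeed. Hence $p_\lambda(F;\sigma)\to0$ for each $\sigma\in(0,1)$, and dominated convergence gives $p_\lambda(F)\to0$.
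\end{proof}

\section{Beating the $\frac12$ Rule}\label{s:adaptive}

A long occupied stretch beyond the threshold suggests that someone has recently backtracked through it. A vacancy just after this stretch then has a good chance of being the best one. The rule of Theorem~\ref{t:adaptive} uses this information.

\begin{proof}[Proof of Theorem~\ref{t:adaptive}]
In the limiting dynamics, let $n_1,n_2,n_3$ count the vacancies in $(0,0.5)$, $(0.5,0.55)$ and $(0.55,0.9)$. They increase at rates $0.5$, $0.05$ and $0.35$, and drivers arrive at rate $1$. On the event $G=\{n_2\ge1,\ n_3=0\}$, a driver lowers $n_2$. Otherwise the driver lowers the first nonzero count, if there is one. The sum $n_1+n_2+n_3$ is a reflected walk with rates $0.9$ and $1$. So the chain has a stationary law $\pi$, under which the sum equals $j$ with probability $0.1\,(0.9)^j$.

Let $m=\pi(G\cap\{n_1\ge1\})$. Balancing the increases and decreases of $n_1$ gives $\pi(n_1\ge1)-m=\frac12$. Balancing the flux between $n_1=0$ and $n_1=1$ then gives
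\[
\pi(\{n_1=1\}\setminus G)=\tfrac12\,\pi(n_1=0)=\tfrac14-\tfrac m2 .
\]
A driver succeeds exactly on $\{n_1=1\}\setminus G$ or in the state $(0,1,0)$. Since $m\le\pi(G)-\pi_{010}$, the success probability is
\begin{equation}\label{gain}
p=\tfrac14-\tfrac m2+\pi_{010}\ \ge\ \tfrac14+\tfrac32\pi_{010}-\tfrac12\pi(G).
\end{equation}

The states $(1,0,0)$ and $(0,1,0)$ are left at rate $1.9$. They are entered from $(0,0,0)$ at rates $0.5$ and $0.05$. Hence $\pi_{100}\ge\frac1{38}$ and $\pi_{010}\ge\frac1{380}$, so
\[
\pi_{001}\le0.09-\tfrac{11}{380}<0.0611 .
\]
The count $n_3$ can return to zero only from $(0,0,1)$, which gives $0.35\,\pi(n_3=0)=\pi_{001}$. Stationarity of the mean of $n_2\one\{n_3=0\}$ gives
\[
0.05\,\pi(n_3=0)=\pi(G)+0.35\,\E_\pi[n_2;\,n_3=0]\ \ge\ 1.35\,\pi(G).
\]
Thus $\pi(G)<0.0611/(0.35\cdot27)<0.00647$. By \eqref{gain}, $p>\frac14+\frac3{760}-0.003235>0.2507$.

It remains to pass to the real lot. Lemma~\ref{l:span} holds unchanged. All thresholds are at most $0.55$, so \eqref{above} and \eqref{tight} hold with every threshold replaced by $0.55$. In particular, $\hat H(0.95)$ is tight. Run a stationary version of the limiting dynamics on $[0,0.95]$ with the same Poisson points. In both systems, the number of vacancies in this interval falls at every driver while positive, and rises only at departures in the interval. The two numbers therefore vanish together during the last $T$ time units, with probability tending to one as first $\lambda\to\infty$ and then $T\to\infty$.

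With high probability, the departure positions in this period are separated from each other and from the zone boundaries, as in Lemma~\ref{l:below}. After the common zero, the two systems then have the same counts $(n_1,n_2,n_3)$, and the real vacancies in these zones are isolated. So the real success probability tends to $p$.
\end{proof}

\section{Discussion}\label{s:disc}

The optimality of the $\frac12$ rule depends on what drivers are allowed to use. Within the classes of Theorem~\ref{t:ceiling}, no mixture of thresholds improves on it. One bit of information about the spots already passed does improve on it. We made no attempt to optimize the rule of Theorem~\ref{t:adaptive}, and the best success probability over all strategies remains unknown.

Proposition~\ref{p:super} holds for every threshold distribution. The restrictions in Theorem~\ref{t:ceiling} are used to show that the limiting counts are finite and that the real lot converges to the limiting one. We have not proved this convergence for arbitrary $F$.

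The uniform population finds the best spot with positive limiting probability because of the logarithm in \eqref{LS}. With any exponent up to $\frac12$ in place of $\frac34$, the integral \eqref{Psi} would diverge. Theorem~\ref{t:uniform} does not require the ratio of the two sides of \eqref{LS} to converge. If the ratio tends to a constant $\alpha$, the theorem reads $(1-x)^2\ln H(x)\to2/\alpha^4$. Leading-order asymptotics were recently obtained for the related min-max matching problem~\cite{COPW}. The numerical value of the success probability for uniform thresholds is also open.

\begin{thebibliography}{99}\small
\bibitem{MM} J. MacQueen and R. G. Miller, Jr., Optimal persistence policies, Oper. Res. \textbf{8}, 362 (1960).
\bibitem{KR19} P. L. Krapivsky and S. Redner, Simple parking strategies, arXiv:1904.06612 (2019).
\bibitem{KR20} P. L. Krapivsky and S. Redner, Where should you park your car? The $\frac12$ rule, arXiv:2003.10603 (2020).
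\bibitem{KW} A. G. Konheim and B. Weiss, An occupancy discipline and applications, SIAM J. Appl. Math. \textbf{14}, 1266 (1966).
\bibitem{Shor} P. W. Shor, The average-case analysis of some on-line algorithms for bin packing, Combinatorica \textbf{6}, 179 (1986).
\bibitem{LS} T. Leighton and P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, Combinatorica \textbf{9}, 161 (1989).
\bibitem{RT} W. T. Rhee and M. Talagrand, Exact bounds for the stochastic upward matching problem, Trans. Amer. Math. Soc. \textbf{307}, 109 (1988).
\bibitem{BK} M. Braverman and W. Kuszmaul, Tight analyses of ordered and unordered linear probing, arXiv:2501.11582 (2025).
\bibitem{FS} M. Formentin and J. M. Swart, The limiting shape of a full mailbox, arXiv:1511.04261 (2015).
\bibitem{Gr} P. Groeneboom, The concave majorant of Brownian motion, Ann. Probab. \textbf{11}, 1016 (1983).
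\bibitem{CL} E. G. Coffman, Jr. and F. T. Leighton, A provably efficient algorithm for dynamic storage allocation, J. Comput. System Sci. \textbf{38}, 2 (1989).
\bibitem{BKK} M. A. Bender, B. C. Kuszmaul and W. Kuszmaul, Linear probing revisited: tombstones mark the demise of primary clustering, Proc. 62nd IEEE FOCS (2021).
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics} (Cambridge University Press, 1989), p.~148.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF, I and II, Z. Wahrsch. Verw. Gebiete \textbf{32}, 111 (1975) and \textbf{34}, 33 (1976).
\bibitem{Be} J. Bertoin, \emph{L\'evy Processes} (Cambridge University Press, 1996).
\bibitem{COPW} X. Cheng, F. Otto, M. Palmieri and A. Wachtel, A geometrically linear approximation of min-max optimal matching, arXiv:2609.08680 (2026).
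\end{thebibliography}

\end{document}
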